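# Regularized Dual Averaging with the Optimal Stochastic Error for Every Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard optimal rates for regularized stochastic optimization do not depend on the regularizer. They charge the total variance of the stochastic gradient, which typically grows linearly with the dimension. This paper determines how much of that noise an arbitrary convex regularizer removes. We give a perturbed dual averaging method whose error is the optimal deterministic rate plus the risk of a proximal denoising problem. The loss may be smooth or non-smooth, convex or strongly convex, and neither the dimension nor the condition number multiplies the denoising term. Under Gaussian noise, this term is minimax optimal up to a universal constant for each regularizer separately. For strongly convex loss, the method also adapts to the unknown structure of the solution at a logarithmic cost in samples, and we prove that this logarithm is necessary.

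## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\{\phi(x):=f(x)+h(x)\}.\tag{1}$$

The regularizer $h$ is a known closed proper convex function. Constraints are encoded in its domain $\mathcal X$. The loss $f$ is accessible only through stochastic subgradients at points of $\mathcal X$. For constants $L>0$ and $M,\mu\ge0$, it satisfies

$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle f'(x),y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|\tag{2}$$

for all $x,y\in\mathbb R^n$ and $f'(x)\in\partial f(x)$. The norm is Euclidean.

Regularized dual averaging (RDA) [17, 24] was designed to exploit the structure that $h$ imposes. Chen, Lin and Peña [6] accelerated it, obtaining ORDA and its multi-stage extension. After $N$ iterations their stochastic error is $O(\sigma_{\rm tot}D/\sqrt N)$ for convex loss and $O(\sigma_{\rm tot}^2/(\mu N))$ for strongly convex loss. Here $\sigma_{\rm tot}^2$ is the total gradient variance and $D$ bounds the initial distance to a solution.

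These rates are optimal when $h=0$. However, they give no credit for sparsity, low rank or any other structure. This leaves a basic question: *given $h$, what is the smallest possible stochastic error, and can it be attained without slowing down the optimization?*

We answer it with a method called *perturbed RDA* (PRDA) and a quantity $R_m(\theta)$, the risk of denoising by the proximal mapping of $h$ from $m$ samples. There are three main results.

1. **The two errors add.** For every $h$, the error of PRDA is at most a constant times the classical deterministic rate plus a weighted average of denoising risks at the solution (Theorem 1). For example, under isotropic noise the dimension $n$ is replaced by the statistical dimension of the tangent cone of any constraint set.

2. **The stochastic term is optimal for each $h$.** Let $\bar R_N=\sup_\theta R_N(\theta)$. For Gaussian noise with any covariance and $\operatorname{diam}\mathcal X\le D$, the minimax error $\mathcal E_N$ satisfies
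$$\frac{\bar R_N}{64}\le\mathcal E_N\le C\bar R_N+C\min\Big\{\frac{LD^2}{N^2}+\frac{MD}{\sqrt N},\ LD^2e^{-cN\sqrt{\mu/L}}+\frac{M^2}{\mu N}\Big\}.\tag{3}$$

3. **Adaptation to the solution costs one logarithm.** Suppose $\mu>0$ and $m$ samples suffice to denoise at the unknown solution to accuracy $\epsilon$. Then PRDA reaches error $O(\epsilon)$ with $O(m\log(1/\epsilon))$ calls beyond the deterministic complexity. No algorithm can remove this logarithm in general (Theorem 4).

We also prove a high probability bound, and a support guarantee for an output produced by a proximal mapping. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are universal.

## 2 Preliminary and Notations

For random vectors, write $Y\preceq Z$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(Z)$ for every convex $\varphi:\mathbb R^n\to\mathbb R$. Each oracle call returns $G(x,\xi)$ for a fresh independent $\xi$.

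**Assumption 1.** There are a known symmetric, square-integrable random vector $\zeta$ and a constant $\sigma\ge0$ such that, for every $x\in\mathcal X$,

$$G(x,\xi)=f'(x)+\Delta+\Delta',\qquad \Delta\preceq\zeta,\qquad \mathbb E\Delta'=0,\qquad \mathbb E\|\Delta'\|^2\le\sigma^2.$$

The vectors $\Delta$ and $\Delta'$ may depend on $x$ and on each other. The choice $\zeta=0$ gives the bounded variance model of [6].

Sub-Gaussian noise is covered with $\sigma=0$ by a theorem of van Handel [23]: if $Y$ is centered and $\Pr(|\langle v,Y\rangle|>t)\le2e^{-t^2/2}$ for all unit $v$ and $t\ge0$, then $Y\preceq N(0,CI)$. Section 6 verifies the assumption directly for common losses.

We assume that $\mu>0$ or that $\mathcal X$ is bounded. Put $\psi=h+\frac\mu2\|\cdot\|^2$, whose conjugate $\psi^*$ is then finite. Let $\bar\zeta_m$ be the mean of $m$ independent copies of $\zeta$. The **denoising risk** is

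$$R_m(\theta):=\mathbb E\,\psi^*(\theta+4\bar\zeta_m)-\psi^*(\theta).$$

Fix a minimizer $x^*$ and $g^*\in\partial f(x^*)\cap(-\partial h(x^*))$. Set $\theta^*=\mu x^*-g^*\in\partial\psi(x^*)$, and define the nonnegative convex functions

$$H(x)=\psi(x)-\psi(x^*)-\langle\theta^*,x-x^*\rangle,\qquad V(v)=\sup_x\{\langle v,x-x^*\rangle-H(x)\}.$$

Then $R_m:=R_m(\theta^*)=\mathbb EV(4\bar\zeta_m)$. Thus $R_m$ measures how much better than $x^*$ another point can appear when $\theta^*$ is observed with noise. It is nonincreasing in $m$ (Lemma 1).

Every $p\in g^*+\partial h(x^*)$ satisfies $H(x)\ge\langle p,x-x^*\rangle+\frac\mu2\|x-x^*\|^2$. Hence, for $\mu>0$,

$$R_m\le\frac1{2\mu}\,\mathbb E\operatorname{dist}^2\big(4\bar\zeta_m,\ g^*+\partial h(x^*)\big).\tag{4}$$

## 3 Perturbed Regularized Dual Averaging Method

---

**Algorithm 1** PRDA$(y_0,N,\{m_t\},\gamma)$

**Input:** $y_0\in\mathcal X$, integers $1\le m_0\le\dots\le m_N$, and $\gamma>0$.

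**Initialization:** Set $a_0=A_0=1$. For $t\ge1$, set $a_t=A_{t-1}/(2m_t)$ and $A_t=A_{t-1}+a_t$. Set $\alpha_t=a_t/A_t$, $\beta_t=\mu A_t+\gamma$ and $\beta_{-1}=\gamma$. Set $B_t=\lceil2La_t/\beta_t\rceil$ if $M=\sigma=0$, and $B_t=m_t+1$ otherwise.

**Iterate** for $t=0,\dots,N$:

1. If $t\ge1$, set $y_t=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1}$.
2. Obtain $G_t=G(y_t,\xi_t)$. For $t=0$, use the mean of $m_0$ calls.
3. Set $g_t=(1-\alpha_t)g_{t-1}+\alpha_t(G_t-\mu y_t)$.
4. Draw $B_t$ fresh independent copies $\eta$ of $\bar\zeta_{m_t}$. Let $z_t$ be the mean of the corresponding points
$$Z_t(\eta)=\arg\min_x\Big\{\langle g_t-\eta,x\rangle+\psi(x)+\frac{\gamma}{2A_t}\|x-y_0\|^2\Big\}.$$
5. Set $x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t$.

**Output:** $x_N$.

---

Since $\alpha_0=1$, the vectors $g_{-1}$ and $x_{-1}$ are not needed. The three sequences follow accelerated dual averaging [6, 22, 24]. The essential change is the synthetic noise in Step 4.

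The usual analysis pays for the squared norm of each new gradient error. Our analysis exchanges that error for one of the $m_t$ synthetic samples, which cannot increase a convex potential in expectation. What remains is the correlation between $\eta$ and $Z_t(\eta)$, and the denoising risk controls it.

PRDA makes $N+m_0$ oracle calls and stores $O(1)$ vectors. Iteration $t$ uses $B_t$ proximal mappings. If $M=\sigma=0$ and $m_0\ge L/\mu$, then $B_t=1$ throughout.

### 3.1 Convergence Rate

We first state a bound for general parameters. Let $D>0$ satisfy $D\ge\|y_0-x^*\|$. All proofs are in the Appendix.

**Theorem 1.** *Suppose $\gamma\ge2L$ and $8La_t\alpha_t\le\beta_{t-1}$ for $1\le t\le N$. Then*

$$\mathbb E\phi(x_N)-\phi(x^*)\le\frac1{A_N}\left[2\gamma D^2+16(M+\sigma)^2\sum_{t=0}^N\frac{a_t^2}{\beta_{t-1}}+3\sum_{t=0}^Na_tR_{m_t}\right].\tag{5}$$

The vector $\zeta$ enters (5) only through the denoising risks. These are evaluated at the true solution, although the algorithm does not know them.

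**Corollary 1 (convex loss).** *Let $N\ge1$, $m_t=1+\lfloor t/4\rfloor$ and $\gamma=6L+(M+\sigma)N^{3/2}/D$. For any $\mu\ge0$,*

$$\mathbb E\phi(x_N)-\phi(x^*)=O\left(\frac{LD^2}{N^2}+\frac{(M+\sigma)D}{\sqrt N}+\max_{1\le m\le N}\frac{mR_m}{N}\right).$$

For strongly convex loss, write $\mathcal V_0=LD^2+(M+\sigma)^2/L$.

**Corollary 2 (strongly convex loss).** *Let $\mu>0$ and $\sqrt{2L/\mu}\le m_0\le N/2$. Set $\gamma=2L$ and $m_t=m_0+\lfloor(t-\lfloor N/2\rfloor)_+/4\rfloor$. Then*

$$\mathbb E\phi(x_N)-\phi(x^*)=O\left(\mathcal V_0e^{-N/(9m_0)}+\frac{(M+\sigma)^2}{\mu N}+\max_{m_0\le m\le N}\frac{mR_m}{N}\right).\tag{6}$$

With $\zeta=0$ and the smallest admissible $m_0$, these corollaries recover the uniformly optimal Euclidean rates of [6]. A larger $m_0$ discards the small sample sizes at which the regularizer cannot yet filter the noise.

**Corollary 3 (adaptation).** *Let $\mu>0$, $m(\epsilon)=\min\{m:R_m\le\epsilon\}$ and $\ell=\ln(2+\mathcal V_0/\epsilon)$. Use Corollary 2 with $m_0=\lfloor N/(9\ell)\rfloor$. The expected error is $O(\epsilon)$ whenever*

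$$N\ge9\ell\Big(m(\epsilon)+\big\lceil\sqrt{2L/\mu}\big\rceil\Big)+\frac{(M+\sigma)^2}{\mu\epsilon}.\tag{7}$$

The choice of $m_0$ does not use $m(\epsilon)$. In (7), the statistical cost is added to the optimization cost. Taking a batch of size $m(\epsilon)$ at every step of a deterministic method would multiply the two.

### 3.2 High Probability Bounds

The next result concerns the version of Step 4 that computes the mean exactly. Its deviation term involves only the largest directional variance.

**Theorem 2.** *In Corollary 2, suppose $\zeta\sim N(0,\Sigma)$, $\sigma=0$ and $z_t=\mathbb E_\eta Z_t(\eta)$. With probability at least $1-\delta$, the error $\phi(x_N)-\phi(x^*)$ is bounded by the right side of (6) plus*

$$O\left(\frac{\|\Sigma\|_{\rm op}\ln(1/\delta)}{\mu N}\right).$$

### 3.3 Output from a Proximal Mapping

The point $x_N$ is an average and need not be sparse. Following the idea of a second proximal mapping in [6], let $\bar G$ be the mean of $N$ fresh calls at $x_N$. For $\Gamma\ge L$, set

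$$\hat x=\arg\min_x\Big\{\langle\bar G,x\rangle+h(x)+\frac\Gamma2\|x-x_N\|^2\Big\}.$$

**Proposition 1.** *Let $e_N=\mathbb E\phi(x_N)-\phi(x^*)$. Then*

$$\mathbb E\phi(\hat x)-\phi(x^*)\le2e_N+R_N+(M+\sigma)^2/\Gamma.$$

*Suppose also that $h=\lambda\|\cdot\|_1$, $M=\sigma=0$, $\zeta\sim N(0,\nu^2I)$ and $\Gamma=L$. For $0<\rho\le\lambda$, let $I_\rho=\{i:|g_i^*|>\lambda-\rho\}$. Then*

$$\Pr\big(\operatorname{supp}\hat x\not\subseteq I_\rho\big)\le32Le_N/\rho^2+2n\,e^{-N\rho^2/(8\nu^2)}.$$

Under strict complementarity with margin $\rho$, the set $I_\rho$ is exactly the support of $x^*$.

## 4 Lower Bounds for Stochastic Regularized Optimization

In this section the oracle returns $f'(x)+\zeta$ with $\zeta\sim N(0,\Sigma)$. Algorithms may be adaptive and randomized, with unlimited computation. Their queries and outputs lie in $\mathcal X$.

The first bound holds for every regularizer and near every parameter $\theta$.

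**Theorem 3.** *Fix $h$, $\mu$, $\Sigma$ and $\theta$. Draw $\vartheta\sim N(\theta,\Sigma/N)$ and let $f(x)=\frac\mu2\|x\|^2-\langle\vartheta,x\rangle$. Every algorithm making $N$ calls has expected error at least $\frac14R_{16N}(\theta)$.*

For fixed $h$ and $\Sigma$, let $\mathcal E_N$ be the minimax expected error with $N$ calls over all losses satisfying (2).

**Corollary 4.** *If $\operatorname{diam}\mathcal X\le D$, then (3) holds for all $N\ge2$. If also $M=0$ and $\bar R_1>0$, then $\mathcal E_N=\Theta(\bar R_N)$ for all sufficiently large $N$.*

The stochastic term in (3) is therefore optimal for each individual $h$. The other terms are the classical optimal dimension-free rates for exact gradients [16]. Their optimality is a worst-case statement over $h$.

The second bound shows that the logarithm multiplying $m(\epsilon)$ in (7) is necessary.

**Theorem 4.** *Fix an integer $K\ge1$ and put $\epsilon=32^{-K}/8$. For every sufficiently large $m$, there are a polytope $\mathcal X$ of diameter at most $1$ and a finite family of losses with $\mu=1$, $M=0$ and $L\le2^{CK}$, with the following properties. Let $h$ be the indicator of $\mathcal X$ and let $\Sigma=I$.*

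1. *Every loss in the family satisfies $R_m(\theta^*)\le\epsilon/m$.*
2. *Every algorithm making at most $Km/7000$ calls has expected error greater than $\epsilon$ on some loss in the family.*

On this family $\ell=O(K)$, and the deterministic terms in (7) do not grow with $m$. Its complexity is thus $\Theta(m\log(1/\epsilon))$ for large $m$, and PRDA attains it.

## 5 Related Works

Table 1 compares stochastic errors for noise $N(0,\nu^2I)$. We write $w(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\langle W,x\rangle$, with $W\sim N(0,I)$, for the Gaussian width.

| Method | Structure | Stochastic error |
|---|---|---|
| AC-SA [9], ORDA [6] | any $h$ | $\nu D\sqrt{n/N}$, or $n\nu^2/(\mu N)$ |
| Noisy mirror descent [21] | constraint set with a chosen mirror map | $\nu\,w(\mathcal Q)\sqrt{\Omega/N}$ |
| Multi-stage sparse methods [2, 10, 12] | $s$-sparse solution | $s\nu^2/(\mu N)$, up to logarithms |
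| **PRDA** | any bounded constraint set | $\nu\,w(\mathcal X)/\sqrt N$ |
| **PRDA** | any $h$ | $\bar R_N$, with adaptation as in (7) |

Table 1: Stochastic error terms. In the second row, $\Omega$ is the range of a mirror map that is 1-strongly convex in the norm with unit ball $\mathcal Q$.

The closest general result is that of Talwar, Thakurta and Zhang [21], who brought Gaussian width into the analysis of noisy mirror descent. Their bound requires a suitable mirror map and carries its range as a factor. Corollary 1 removes both, and also covers regularizers, acceleration and localization at the solution.

The methods in [2, 10, 12] use geometry tailored to sparsity or related structures. They cover forms of restricted curvature and state-dependent noise that we do not treat.

Identification by dual averaging is studied in [15] and, together with asymptotic optimality, in [7]. Finite-sample instance-dependent bounds are obtained by variance reduction in [8, 11, 14]. Those methods can exploit the Hessian of $f$, but they require smooth sample losses and evaluate the same sample at two points. The role of distances to subdifferentials and of tangent cones in denoising and recovery is due to work such as [4, 5, 18].

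Random perturbation of cumulative gradients comes from online learning [13]. Our potential is related to smoothed potentials [1] and to random playout [19]. Agarwal and Singh [3] kept the law of the accumulated privacy noise fixed in order to obtain an additive noise cost in online linear optimization. The exchange argument here is in the same spirit, and we combine it with acceleration and a bound localized at $x^*$. The constant-then-decreasing step schedule is standard [20]. Theorem 4 adapts the sequentially hidden directions of classical lower bounds [16].

## 6 Examples

**Lipschitz prediction losses.** Suppose $G=Y=ua$, where $a$ is the feature vector and $|u|\le1$. This includes the hinge and logistic losses. For an independent copy $Y'$ and an independent random sign $\varepsilon$, convexity gives

$$Y-\mathbb EY\preceq\varepsilon(Y-Y')\preceq2\varepsilon Y\preceq2\varepsilon a.$$

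So $\zeta=2\varepsilon a$ and $\sigma=0$ are admissible. For $a\sim N(0,I)$, we get $\zeta\sim N(0,4I)$ and $M\le2$ in every dimension.

**Least squares.** Consider the regression model used in the experiments of [6], with $a\sim N(0,I)$ and $b=\langle a,x^\circ\rangle+N(0,1)$. Suppose $\|x-x^\circ\|\le D$ on $\mathcal X$. Put $v=x-x^\circ$, $r=\langle a,x\rangle-b$ and $\tau^2=1+\|v\|^2$. The Gaussian vector $a_\perp=a-rv/\tau^2$ is independent of $r$, and its covariance is at most $I$. The noise equals $ra_\perp+(r^2/\tau^2-1)v$. Assumption 1 therefore holds with $\sigma^2=2D^2$ and $\zeta=\sqrt{1+D^2}\,W_0W$, where $W_0\sim N(0,1)$ is independent of $W\sim N(0,I)$.

In the remaining examples, $\zeta\sim N(0,\nu^2I)$.

**Arbitrary constraints.** Let $h$ be the indicator of $\mathcal X$. For $\mu=0$, subadditivity of the support function gives $\bar R_N=4\nu w(\mathcal X)/\sqrt N$.

For $\mu>0$, the set $g^*+\partial h(x^*)$ contains the normal cone at $x^*$. Let $\mathcal T$ be the tangent cone there, and let $d(\mathcal T)=\mathbb E\|\Pi_{\mathcal T}W\|^2$ be its statistical dimension. By (4), the last term of (6) is

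$$O\big(\nu^2d(\mathcal T)/(\mu N)\big).$$

At an $s$-sparse boundary point of an $\ell_1$ ball, $d(\mathcal T)=O(s\log(en/s))$. At a rank-$r$ boundary point of a $p\times p$ nuclear norm ball, $d(\mathcal T)=O(rp)$ [4, 5].

**The $\ell_1$ penalty.** Let $h=\lambda\|\cdot\|_1$, $\mu>0$ and $s=|I_\rho|$. Since $\mathbb E(|W_0|-t)_+^2\le e^{-t^2/2}$, inequality (4) gives

$$R_m\le\frac{8\nu^2}{\mu m}\Big(s+n\,e^{-m\rho^2/(32\nu^2)}\Big).$$

Once $m_0\ge32\nu^2\rho^{-2}\ln n$, the last term of (6) is $O((s+1)\nu^2/(\mu N))$.

ORDA itself does not have such a guarantee. Take $f=\frac12\|x\|^2$, $\lambda=1$, noise $N(0,I)$ and $D=1$. The last step of Euclidean ORDA soft-thresholds a vector containing fresh Gaussian noise and divides by $\Theta(N^2)$. Its output has expected $\ell_1$ norm $\Omega(n/N^2)$, so it needs $\Omega(\sqrt{n/\epsilon})$ iterations. By (7), PRDA needs $O(\log(n/\epsilon)\log(1/\epsilon))$ for $\epsilon\le1/2$.

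## 7 Conclusions and Future Works

For every convex regularizer, the minimax stochastic error under Gaussian noise is governed by proximal denoising. One accelerated method attains it while keeping the optimal deterministic rates. For strongly convex loss, adapting to the individual solution costs a logarithmic factor in samples, and this factor is necessary.

PRDA needs a known noise envelope $\zeta$, and in general it uses several proximal mappings per gradient. It would be useful to learn $\zeta$ from data and to reduce the number of proximal mappings. We also leave open a version of Theorem 2 with finite $B_t$.

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[2] A. Agarwal, S. Negahban, and M. Wainwright. Stochastic optimization and sparse statistical recovery: An optimal algorithm for high dimensions. arXiv:1207.4421.

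[3] N. Agarwal and K. Singh. The price of differential privacy for online learning. *ICML*, 2017.

[4] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 2014.

[5] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[6] X. Chen, Q. Lin, and J. Peña. Optimal regularized dual averaging methods for stochastic optimization. *NIPS*, 2012.

[7] J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.

[8] R. Frostig, R. Ge, S. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[9] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, I and II. *SIAM J. Optim.*, 2012 and 2013.

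[10] S. Ilandarideva, A. Juditsky, G. Lan, and T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.

[11] L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.

[12] A. Juditsky, A. Kulunchakov, and H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.

[13] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

[14] K. Khamaru. Stochastic optimization with constraints: A non-asymptotic instance-dependent analysis. arXiv:2404.00042.

[15] S. Lee and S. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *JMLR*, 2012.

[16] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

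[17] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 2009.

[18] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 2016.

[19] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. *NIPS*, 2012.

[20] S. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.

[21] K. Talwar, A. Thakurta, and L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417.

[22] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[23] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

[24] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.

## Appendix

### A Proof of Theorem 1

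**Lemma 1.** *If $\zeta'$ is an independent copy of $\zeta$, then*

$$\bar\zeta_{m+1}\preceq\bar\zeta_m,\qquad \Big(1-\frac1m\Big)\bar\zeta_m+\frac1m\zeta'\preceq\bar\zeta_m.$$

*Proof.* The first vector is the average of its $m+1$ leave-one-out means. The second is the average of the $m$ means obtained by replacing one sample with $\zeta'$. Each of these means has the law of $\bar\zeta_m$, so Jensen's inequality applies. ∎

Conditioning on one term at a time also shows that a mean of $m$ independent vectors, each $\preceq\zeta$, is $\preceq\bar\zeta_m$. By symmetry of $\zeta$, so is its negative.

**Notation.** Let $f_0=f-\frac\mu2\|\cdot\|^2$ and $F(x)=f_0(x)-f_0(x^*)+\langle\theta^*,x-x^*\rangle$. Then $F$ is convex and nonnegative, it satisfies the upper bound in (2), and $\phi-\phi(x^*)=F+H$. Write $G_t=f'(y_t)+\Delta_t+\Delta_t'$ and $F'(y_t)=f'(y_t)-\mu y_t+\theta^*$. Put

$$S_t=-A_tg_t,\qquad Q_t=A_t\psi+\frac\gamma2\|\cdot-y_0\|^2,$$
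$$J_t(s)=\max_x\{\langle s,x-x^*\rangle-Q_t(x)+Q_t(x^*)\}.$$

Since $Q_t$ is $\beta_t$-strongly convex, $J_t$ is nonnegative and convex, with a $1/\beta_t$-Lipschitz gradient. Moreover, $\nabla J_t(S_t+A_t\eta)=Z_t(\eta)-x^*$.

At time $t$, let $\mathbb E_\eta$ integrate over an independent $\eta\sim\bar\zeta_{m_t}$ only. Define

$$U_t=\mathbb E_\eta J_t(S_t+A_t\eta),\quad \bar z_t=\mathbb E_\eta Z_t,\quad H_t=\mathbb E_\eta H(Z_t),\quad \omega_t=\mathbb E_\eta\langle\eta,Z_t-x^*\rangle.$$

All expectations in this section are finite. Indeed, $Z_t$ is Lipschitz in $g_t-\eta$, the subgradients of $f$ grow at most linearly, and $J_t$ grows at most quadratically.

**Lemma 2.** *For $t\ge1$, define the convex function*

$$q_t(v)=\mathbb E_\eta J_{t-1}\big(S_{t-1}+(A_{t-1}-2a_t)\eta-2a_tv\big).$$

*Then $\mathbb E_\zeta q_t(\zeta)\le U_{t-1}$, and*

$$U_t\le\frac{U_{t-1}+q_t(\Delta_t)}2-\frac{\beta_{t-1}}4\|\bar z_t-\bar z_{t-1}\|^2+a_t\big(2\omega_t-H_t-\langle F'(y_t)+\Delta_t',\bar z_t-x^*\rangle\big).\tag{8}$$

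*Proof.* The first claim follows from Lemma 1, the symmetry of $\zeta$, and the relations $2a_t=A_{t-1}/m_t$ and $m_t\ge m_{t-1}$.

Let $b=\mathbb E_\eta[\langle S_{t-1},Z_t-x^*\rangle-Q_{t-1}(Z_t)+Q_{t-1}(x^*)]$. We have $S_t=S_{t-1}-a_t(G_t-\mu y_t)$ and $Q_t=Q_{t-1}+a_t\psi$. Since $Z_t$ attains the maximum defining $J_t(S_t+A_t\eta)$,

$$U_t=b+A_t\omega_t-a_tH_t-a_t\langle F'(y_t)+\Delta_t+\Delta_t',\bar z_t-x^*\rangle.\tag{9}$$

We bound $b$ in two ways. For any $v$, the definition of $J_{t-1}$, Lemma 1 and smoothness give

$$\begin{aligned}b+A_{t-1}\omega_t+\langle v,\bar z_t-x^*\rangle&\le\mathbb E_\eta J_{t-1}(S_{t-1}+v+A_{t-1}\eta)\\&\le U_{t-1}+\langle v,\bar z_{t-1}-x^*\rangle+\frac{\|v\|^2}{2\beta_{t-1}}.\end{aligned}$$

Choosing $v=\beta_{t-1}(\bar z_t-\bar z_{t-1})$ yields

$$b+A_{t-1}\omega_t\le U_{t-1}-\frac{\beta_{t-1}}2\|\bar z_t-\bar z_{t-1}\|^2.$$

The definition of $J_{t-1}$ also gives

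$$b+(A_{t-1}-2a_t)\omega_t-2a_t\langle\Delta_t,\bar z_t-x^*\rangle\le q_t(\Delta_t).$$

Average the last two inequalities and substitute into (9). ∎

**One iteration.** For $t\ge1$, we have $x_t-y_t=\alpha_t(z_t-z_{t-1})$. Apply the upper bound in (2) to $F$ at $y_t$, and then use the subgradient inequalities from $y_t$ to $x_{t-1}$ and to $x^*$. This gives

$$\begin{aligned}A_tF(x_t)\le{}&A_{t-1}F(x_{t-1})+a_t\langle F'(y_t),z_t-x^*\rangle\\&+\frac{La_t\alpha_t}2\|z_t-z_{t-1}\|^2+Ma_t\|z_t-z_{t-1}\|.\end{aligned}\tag{10}$$

Let $P_t=\mathbb E[A_tF(x_t)+U_t]$ and $r_t^2=\mathbb E\|z_t-z_{t-1}\|^2$. The function $q_t$ is determined before $\xi_t$ is drawn, so $\mathbb Eq_t(\Delta_t)\le\mathbb EU_{t-1}$.

Conditionally on everything before Step 4, $z_t$ has mean $\bar z_t$. Hence the terms with $F'(y_t)$ in (8) and (10) cancel in expectation. Since $\Delta_t'$ is centered given the past,

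$$|\mathbb E\langle\Delta_t',\bar z_t-x^*\rangle|=|\mathbb E\langle\Delta_t',z_t-z_{t-1}\rangle|\le\sigma r_t.$$

Put $c_t=La_t\alpha_t/2$ if $M=\sigma=0$, and $c_t=\beta_{t-1}/8$ otherwise. We have $La_t\alpha_t/2\le\beta_{t-1}/16$ and

$$(M+\sigma)a_tr_t\le\frac{\beta_{t-1}}{16}r_t^2+\frac{4(M+\sigma)^2a_t^2}{\beta_{t-1}}.$$

With $v_t=\mathbb E\|z_t-\bar z_t\|^2$, we also have $r_t^2\le v_t+2v_{t-1}+2\mathbb E\|\bar z_t-\bar z_{t-1}\|^2$. Since $2c_t\le\beta_{t-1}/4$, adding (8) and (10) gives

$$P_t-P_{t-1}\le a_t\mathbb E(2\omega_t-H_t)+\frac{4(M+\sigma)^2a_t^2}{\beta_{t-1}}+c_t(v_t+2v_{t-1}).\tag{11}$$

**The sampling error.** Strong convexity of $Q_t$ implies

$$\beta_t\|Z_t(\eta)-Z_t(\eta')\|^2\le A_t\langle\eta-\eta',Z_t(\eta)-Z_t(\eta')\rangle.$$

Averaging over independent $\eta,\eta'$ shows that $\omega_t\ge0$ and $v_t\le A_t\mathbb E\omega_t/(\beta_tB_t)$. Set $c_0=c_{N+1}=0$. We claim that

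$$(c_t+2c_{t+1})v_t\le a_t\mathbb E\omega_t\qquad(0\le t\le N).\tag{12}$$

If $M+\sigma>0$, this follows from $c_t+2c_{t+1}\le3\beta_t/8$ and $A_t/a_t\le2m_t+1\le2B_t$. If $M=\sigma=0$, use $a_{t+1}\le\frac32a_t$ and $\alpha_{t+1}\le\alpha_t$ to get $c_t+2c_{t+1}\le2La_t\alpha_t$. The claim then follows from $B_t\ge2La_t/\beta_t$.

**The initial step.** By the upper bound in (2) and convexity,

$$F(Z_0)\le\langle F'(y_0),Z_0-x^*\rangle+\tfrac L2\|Z_0-y_0\|^2+M\|Z_0-y_0\|.$$

Expanding $U_0$ and using $\gamma\ge2L$, we obtain

$$\begin{aligned}U_0+\mathbb E_\eta F(Z_0)+H_0\le\frac{\gamma D^2}2+\mathbb E_\eta\Big[&\langle\eta-\Delta_0-\Delta_0',Z_0-x^*\rangle\\&+M\|Z_0-y_0\|-\frac\gamma4\|Z_0-y_0\|^2\Big].\end{aligned}\tag{13}$$

Jensen's inequality gives $\mathbb EF(x_0)\le\mathbb EF(Z_0)$. Also $\mathbb E\langle\Delta_0',Z_0-x^*\rangle=\mathbb E\langle\Delta_0',Z_0-y_0\rangle$. Therefore

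$$P_0+\mathbb EH_0\le\frac{\gamma D^2}2+\frac{(M+\sigma)^2}\gamma+\mathbb E\langle\eta-\Delta_0,Z_0-x^*\rangle.$$

**Summation.** Add this to (11) for $t=1,\dots,N$, and use (12) and $U_N\ge0$:

$$\begin{aligned}A_N\mathbb EF(x_N)+\sum_{t=0}^Na_t\mathbb EH_t\le{}&\frac{\gamma D^2}2+4(M+\sigma)^2\sum_{t=0}^N\frac{a_t^2}{\beta_{t-1}}\\&+3\sum_{t=1}^Na_t\mathbb E\omega_t+\mathbb E\langle2\eta-\Delta_0,Z_0-x^*\rangle.\end{aligned}$$

The definition of $V$ gives

$$4\omega_t\le H_t+R_{m_t}.\tag{14}$$

By convexity, $(2\eta-\Delta_0)/3\preceq\bar\zeta_{m_0}$. The final inner product therefore has expectation at most $\frac34(\mathbb EH_0+R_{m_0})$. Move the terms $\frac34a_t\mathbb EH_t$ to the left and multiply by $4$. Since $x_N=\sum_ta_tz_t/A_N$, convexity gives $A_N\mathbb EH(x_N)\le\sum_ta_t\mathbb EH_t$. Together with $F\ge0$, this proves (5). ∎

### B Proofs of Corollaries 1–3

Both schedules have the form $m_t=m_0+\lfloor(t-T)_+/4\rfloor$, with $T=0$ or $T=\lfloor N/2\rfloor$. In both, $N/8\le m_N\le N$. For $i\ge1$, we have $4m_0+i-3\le4m_{T+i}\le4m_0+i$. The identity

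$$\prod_{i=1}^s\Big(1+\frac2{k+i}\Big)=\frac{(k+s+1)(k+s+2)}{(k+1)(k+2)},$$

used with $k=4m_0-3$ and $k=4m_0$, shows that $A_t/A_T=\Theta(m_t^2/m_0^2)$ for $t\ge T$. Thus $a_t/m_t=O(A_T/m_0^2)$ for $t>T$, while $\sum_{t\le T}a_t/m_t=A_T/m_0$. It follows that

$$\frac1{A_N}\sum_{t=0}^N\frac{a_t}{m_t}=O(1/N).\tag{15}$$

This bounds the denoising term of (5) in both corollaries.

In Corollary 1, the same identity gives $A_t\le(t+2)(t+3)/6$. Also $\alpha_t\le2/(t+3)$ for $t\ge1$. Hence $a_t\alpha_t\le2/3$, and Theorem 1 applies. The remaining terms follow from $A_N=\Theta(N^2)$, $\sum_ta_t^2=O(N^3)$ and $\beta_t\ge\gamma$.

In Corollary 2, $8La_t\alpha_t\le2LA_{t-1}/m_t^2\le\mu A_{t-1}$, so Theorem 1 applies. Since $T\ge N/3$,

$$A_N\ge\Big(1+\frac1{2m_0}\Big)^T\ge e^{N/(9m_0)}.$$

This controls $\gamma D^2/A_N$ and the term $t=0$ of the middle sum in (5). For $t\ge1$, use $a_t^2/\beta_{t-1}\le a_t/(2\mu m_t)$ and (15).

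In Corollary 3, condition (7) gives $\max\{m(\epsilon),\sqrt{2L/\mu}\}\le m_0\le N/2$. Each of the three terms in (6) is then at most $\epsilon$. ∎

### C Proof of Theorem 2

We use the following form of Herbst's argument. If $\varphi\ge0$ has a $k$-Lipschitz gradient and $W$ is standard Gaussian, then

$$\ln\mathbb Ee^{\varphi(W)/u}\le\frac{\mathbb E\varphi(W)}{u-k}\qquad(u>k).\tag{16}$$

To prove it, put $\chi(\lambda)=\ln\mathbb Ee^{\lambda\varphi(W)}$ for $0<\lambda<1/k$. Since $\|\nabla\varphi\|^2\le2k\varphi$, the Gaussian logarithmic Sobolev inequality gives $\lambda\chi'-\chi\le k\lambda^2\chi'$. Thus $(1/\lambda-k)\chi(\lambda)$ is nonincreasing. Its limit at $0$ is $\mathbb E\varphi(W)$, which proves (16).

Let $Y_t=U_t+A_tF(x_t)+\frac12\sum_{i\le t}a_iH_i$. Then $Y_t\ge U_t\ge0$ and $2Y_N\ge A_N(\phi(x_N)-\phi(x^*))$. Since $z_t=\bar z_t$, inequalities (8), (10) and (14) give, for $t\ge1$,

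$$Y_t\le Y_{t-1}-\tfrac12U_{t-1}+\tfrac12q_t(\Delta_t)+b_t,\qquad b_t=\tfrac12a_tR_{m_t}+4M^2a_t^2/\beta_{t-1}.$$

Put $q_0(v)=\mathbb E_\eta V(2\eta-2v)$. By (13) and the definition of $V$,

$$Y_0\le\gamma D^2/2+M^2/\gamma+q_0(\Delta_0)/2.$$

Convexity gives $\mathbb Eq_0(\bar\zeta_{m_0})\le R_{m_0}$. Set $b_0=\gamma D^2/2+M^2/\gamma+R_{m_0}/2$.

We may assume $\Sigma\ne0$, since otherwise the run is deterministic. As functions of $W$, both $\frac12q_0(\Sigma^{1/2}W/\sqrt{m_0})$ and $\frac12q_t(\Sigma^{1/2}W)$, for $t\ge1$, are nonnegative. Their gradients are Lipschitz with constant at most $k_t=2\|\Sigma\|_{\rm op}a_t/(\mu m_t)$. Let $\Lambda=\sum_{t=0}^Nk_t$ and $u_t=\Lambda+\sum_{i\le t}k_i$.

The exponential of a convex function is convex. We may therefore replace $\Delta_t$ by its Gaussian envelope and apply (16). This gives $\mathbb Ee^{Y_0/u_0}\le e^{b_0/\Lambda}$ and, conditionally on the past,

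$$\mathbb E_{t-1}e^{Y_t/u_t}\le\exp\left(\frac{Y_{t-1}-U_{t-1}/2+b_t}{u_t}+\frac{U_{t-1}}{2u_{t-1}}\right)\le e^{b_t/\Lambda}e^{Y_{t-1}/u_{t-1}}.$$

Iterate this inequality and note that $u_N=2\Lambda$. By Markov's inequality, $Y_N\le2\sum_tb_t+2\Lambda\ln(1/\delta)$ with probability at least $1-\delta$. Appendix B bounds $\sum_tb_t/A_N$, and (15) gives $\Lambda/A_N=O(\|\Sigma\|_{\rm op}/(\mu N))$. ∎

### D Proof of Proposition 1

Write $\bar G=f'(x_N)+\bar\Delta+\bar\Delta'$. Strong convexity of the proximal objective and (2) give

$$\phi(\hat x)\le\phi(x_N)-\langle\bar\Delta,\hat x-x_N\rangle+\frac{(M+\|\bar\Delta'\|)^2}{2\Gamma}.$$

In expectation, $x_N$ may be replaced by $x^*$ in the inner product. Moreover,

$$-4\langle\bar\Delta,\hat x-x^*\rangle\le H(\hat x)+V(-4\bar\Delta).$$

The first claim follows from $H\le\phi-\phi(x^*)$ and $\mathbb EV(-4\bar\Delta)\le R_N$.

For the second claim, $x_i^*=0$ outside $I_\rho$. Smoothness and optimality give

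$$\phi(x)-\phi(x^*)\ge\frac{\|\nabla f(x)-g^*\|^2}{2L}+\rho\sum_{i\notin I_\rho}|x_i|.$$

Suppose $\phi(x_N)-\phi(x^*)\le\rho^2/(32L)$ and $\|\bar\Delta\|_\infty\le\rho/2$. For $i\notin I_\rho$,

$$|L(x_N)_i-\bar G_i|\le\rho/32+(\lambda-\rho)+\rho/4+\rho/2<\lambda,$$

so $\hat x_i=0$. The two conditions fail with at most the stated probabilities, by Markov's inequality and the Chernoff bound for $\bar\Delta\preceq N(0,\nu^2I/N)$. ∎

### E Proofs of Theorem 3 and Corollary 4

Subtracting an answer from $\mu x$ gives a sample from $N(\vartheta,\Sigma)$, whatever the query $x$ is. The posterior mean $\hat\vartheta$ is the midpoint of $\theta$ and the sample mean, so $\hat\vartheta\sim N(\theta,\Sigma/(2N))$.

The error of an output $\hat x$ is $\psi(\hat x)-\langle\vartheta,\hat x\rangle+\psi^*(\vartheta)$. Condition on the observations and the algorithm's randomness, and apply Fenchel's inequality. The expected error is at least

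$$\mathbb E\psi^*(\vartheta)-\mathbb E\psi^*(\hat\vartheta)=p(1)-p(1/\sqrt2),$$

where $p(r)=\mathbb E\psi^*(\theta+r\zeta/\sqrt N)-\psi^*(\theta)$. This function is convex and vanishes at $0$. The difference is thus at least $(1-1/\sqrt2)p(1)\ge R_{16N}(\theta)/4$, proving Theorem 3.

The function $v\mapsto\sup_\theta\{\mathbb E\psi^*(\theta+\sqrt v\,\zeta)-\psi^*(\theta)\}$ is nondecreasing by Jensen's inequality. It is subadditive because independent Gaussian variances add. Hence

$$\bar R_m\le\lceil k/m\rceil\bar R_k\qquad(m\le k).\tag{17}$$

In particular $\bar R_{16N}\ge\bar R_N/16$, which proves the lower bound in (3).

For the upper bound, run $\lfloor N/2\rfloor$ iterations. By (17), the denoising terms in Corollaries 1 and 2 are $O(\bar R_N)$. Corollary 1 gives the first expression in the minimum.

For the second expression, take $m_0=\lceil\sqrt{2L/\mu}\rceil$, and note that (2) forces $L\ge\mu$. If $N\ge4m_0$, apply Corollary 2 and $(M^2/L)e^{-cN/m_0}=O(M^2/(\mu N))$. If $N<4m_0$, the exponential is bounded below by a constant. The first expression is then at most a constant times the second, since $MD/\sqrt N\le LD^2+M^2/(\mu N)$.

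The last assertion follows from $\bar R_N\ge\bar R_1/N$, because the deterministic term is $O(LD^2/N^2)$ when $M=0$. ∎

### F Proof of Theorem 4

**Construction.** For $1\le k\le K$, put

$$r_k=64^{-k},\qquad\delta_k=32^{-k},\qquad d_k=\lceil e^{4^km/512}\rceil.$$

Let $\mathcal X$ consist of the nonnegative arrays $(x_{k,j})$, $1\le j\le d_k$, with $\sum_jx_{k,j}=r_k$ for each $k$. Its diameter is less than $1$. For hidden indices $j_1,\dots,j_K$, define

$$e_k(x)=2^k(r_k-x_{k,j_k}),$$

which lies in $[0,\delta_k]$ on $\mathcal X$. Define the affine functions

$$l_k=\sum_{i\le k}e_i+e_k-\frac{\delta_k}4\quad(k\le K),\qquad l_{K+1}=\sum_{i\le K}e_i.$$

With $\tau=\delta_K/8$, set

$$f^{(k)}(x)=\frac12\|x\|^2+\max_p\Big\{\sum_{i\le k}p_il_i(x)-\frac\tau2\|p\|^2\Big\},$$

where $p$ ranges over probability vectors of length $k$. The loss is $f=f^{(K+1)}$.

At the maximizing $p$, we have $\nabla f^{(k)}(x)=x+\sum_ip_i\nabla l_i$. Hence

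$$\|\nabla f^{(k)}(x)-x\|^2\le6\cdot4^k\qquad(k\le K).\tag{18}$$

The maximizer is the projection of $(l_i(x)/\tau)_i$ onto the probability simplex. So $f$ is $1$-strongly convex and smooth, with $L\le1+6(K+1)4^K/\tau$. Also, $p_j=0$ whenever $l_j\le\max_il_i-\tau$.

**Denoising is easy.** Let $x^*$ be the vertex with $x^*_{k,j_k}=r_k$ for all $k$. At this point, all the weight is on $l_{K+1}$. Thus, on $\mathcal X$,

$$\langle\nabla f(x^*),x-x^*\rangle=\sum_k(2^k-r_k)(r_k-x_{k,j_k})\ge\frac12\sum_ke_k(x).$$

It follows that $x^*$ is optimal and $\phi-\phi(x^*)\ge H\ge\frac12\sum_ke_k$. Maximizing over vertices gives

$$V(v)\le\sum_kr_k\max_j\big(v_{k,j}-v_{k,j_k}-2^{k-1}\big)_+.$$

For $v=4\bar\zeta_m$ and $j\ne j_k$, the coordinate difference is $N(0,32/m)$. Bound the maximum by a sum and use $\mathbb E(N(0,s^2)-a)_+\le se^{-a^2/(2s^2)}$. For $m\ge32$,

$$R_m\le\sum_kd_ke^{-4^km/256}\le2Ke^{-m/128}.$$

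This is at most $\epsilon/m$ for large $m$.

**The indices must be found in order.** Say that $x$ *hits level $k$* if $x_{k,j_k}>r_k/2$. If $x\in\mathcal X$ does not hit level $k$, then $e_k(x)\ge\delta_k/2$. For every $j>k$,

$$l_k(x)-l_j(x)\ge\frac{\delta_k}4-2\sum_{i>k}\delta_i\ge\Big(\frac14-\frac2{31}\Big)\delta_k\ge\tau.$$

Consequently $\nabla f(x)=\nabla f^{(k)}(x)$.

Choose the hidden indices independently and uniformly. Let $b=\lfloor m/6144\rfloor$. For large $m$ we have $Kb\ge Km/7000$, so we may assume that the algorithm makes exactly $Kb$ calls. Divide them into $K$ phases of length $b$.

Consider a modified run in which the oracle uses $\nabla f^{(k)}$ during phase $k$. Let $E_k$ be the event that a query in that phase hits level $k$. Include in $E_K$ the event that the output hits level $K$.

To bound $\Pr(E_k)$, stop the modified run after phase $k$. Compare it with a reference run that agrees with it in the earlier phases and answers $x+N(0,I)$ in phase $k$. The reference run is independent of $j_k$. A point has at most one coordinate in block $k$ exceeding $r_k/2$. So $E_k$ has reference probability at most $(b+1)/d_k$.

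By (18), each call in phase $k$ contributes a Gaussian likelihood ratio whose conditional second moment under the reference law is at most $e^{6\cdot4^k}$. Iterated conditioning and the Cauchy–Schwarz inequality give

$$\Pr(E_k)^2\le\frac{b+1}{d_k}\,e^{6\cdot4^kb}\le(b+1)e^{-4^km/1024}.$$

For large $m$, none of $E_1,\dots,E_K$ occurs with probability greater than $1/2$.

Couple the true and modified runs using the same indices, noise and internal randomness. When none of these events occurs, the two runs coincide by induction, and their common output misses level $K$. Its error is then at least $\frac12e_K\ge\delta_K/4=2\epsilon$. The expected error, averaged over the hidden indices, therefore exceeds $\epsilon$. The same holds for at least one choice of the indices. ∎
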